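# The Optimal Trade-off Between Cut Weight and Relaxation Time in Tensor Spectral Co-clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral methods for clustering graphs and co-clustering tensors usually proceed by recursive bisection. We determine the best worst-case guarantee that any partitioning method can offer in the following spectral sense. Every non-negative tensor with $m$ modes and $n$ indices has a partition that cuts at most a $\delta$ fraction of the weight, and for which the within-cluster variance of every vector is at most $O(m\log n/\delta^2)$ times its Dirichlet energy on the whole tensor. Thus every sufficiently sparse cut is nearly a union of clusters, with no eigengap assumption. The bound is tight up to an absolute constant for every $m\ge2$, every $\delta\le1/16$ and infinitely many $n$. For graphs the classical bound is $O(\log^2n/\delta^2)$, although it also certifies each induced cluster and ours does not. For fixed $m$ and $\delta$, a randomized algorithm finds the partition in time nearly linear in the number of non-zeros. Applied to the higher-order Markov chain of a symmetric tensor, it gives overlapping co-clusters on which all slow eigenvectors of that chain are nearly constant.

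## 1. INTRODUCTION

A clustering has two jobs. It should keep most of the data inside clusters, and it should leave no bottleneck undetected. Spectral methods detect bottlenecks through vectors that vary slowly along a random walk. The standard algorithm finds one such vector, cuts along it, and recurses on both sides [9].

Many datasets record interactions among several entities at once and are stored as tensors. Building on tensor spectral clustering [6], Wu, Benson and Gleich [17] extended recursive bisection to every non-negative tensor. Their General Tensor Spectral Co-clustering (GTSC) clusters all modes together and does not need the number of clusters as input.

Their work leaves three questions. First, how good can such a co-clustering be? GTSC has no quality guarantee, and even for graphs the classical upper bound and the hypercube lower bound differ by a factor of $\log n$. Second, can it be found quickly in the worst case? The running time estimate in [17] assumes balanced cuts. Third, can one use the exact higher-order Markov chain of the tensor? They set this chain aside because its eigenvectors live on tuples of indices, and they point to overlapping clusters as future work.

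Here we answer these questions for one natural measure of quality. The *relaxation time* of a partition is the smallest $\tau$ such that the within-cluster variance of every vector is at most $\tau$ times its energy. We show that the best relaxation time that can always be reached by cutting a $\delta$ fraction of the weight has order
$$\frac{m\log n}{\delta^2}.$$
To our knowledge, even the existence of such a partition is new for graphs. The energy is measured on the whole tensor, including the entries that are cut. We do not prove that each cluster remains an expander once it is isolated.

The method starts from a random partition, obtained by coupling random walks, which is good in expectation for each fixed vector. The main step turns this into one partition that is good for all vectors, at a constant loss.

Our contributions are the following.

- We round the random partition by letting small pieces choose independently among a few samples of it (Section 3).
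- We obtain relaxation time $O(m\log n/\delta^2)$ in time $N(m\log(2N)/\delta)^{O(1)}$, where $N$ is the number of non-zeros (Theorem 4.1).
- For symmetric tensors, we obtain overlapping co-clusters that capture the slow eigenvectors of the higher-order chain (Corollary 4.2).
- We prove a matching lower bound for $\delta\le1/16$. We also show that recursive spectral bisection, with unfavorable tie-breaking, can lose almost another factor of $\log n$ (Section 5).

## 2. SPECTRAL MEASURES OF A CO-CLUSTERING

We first fix notation and define the two quantities that we trade against each other. We then review what recursive bisection gives.

### 2.1 Preliminaries and Notation

Let $T$ be a non-negative tensor with $m\ge2$ modes and $N$ non-zeros. Let $V$ be the set of indices that occur in a non-zero, and assume $n=|V|\ge2$. For a rectangular tensor, indices of different modes count as different elements of $V$, as in [17]. A partition of $V$ is then a co-clustering.

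An *entry* is the position $e=(e_1,\dots,e_m)$ of a non-zero. Its weight $w(e)$ is proportional to $T_e$, and the weights sum to one. The volume of an index is
$$\pi(x)=\frac1m\sum_e w(e)\,|\{a:e_a=x\}|.$$
Norms and inner products of vectors $g\in\mathbb R^V$ are those of $L^2(\pi)$.

The random walk $P$ moves from $x$ by choosing an occurrence of $x$ in an entry, in proportion to weight, and then a uniform position of that entry. It is a lazy version of the walk on the symmetrized tensor flattened to a matrix. It is reversible with respect to $\pi$, and its eigenvalues lie in $[0,1]$. The *energy* of $g$ is
$$\mathcal E(g)=\langle g,(I-P)g\rangle=\sum_e w(e)\,\frac1m\sum_{a=1}^m\big(g(e_a)-\bar g_e\big)^2,$$
where $\bar g_e$ is the mean of $g$ on $e$. Write $\operatorname{osc}_e(g)=\max_a g(e_a)-\min_a g(e_a)$. Keeping only the two extreme terms of each inner sum gives
$$\sum_e w(e)\operatorname{osc}_e(g)^2\le 2m\,\mathcal E(g).\tag{1}$$

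### 2.2 Cut Weight and Relaxation Time

For a partition $\Pi$, let $\Pi(x)$ be the cluster of $x$. Let $\Pi g$ be the vector obtained by averaging $g$ over each cluster. We write $\operatorname{cut}(\Pi)$ for the weight of the entries that do not lie within one cluster, and set
$$\operatorname{Var}_S(g)=\min_{b\in\mathbb R}\sum_{x\in S}\pi(x)(g(x)-b)^2,\qquad \operatorname{Var}_\Pi(g)=\sum_{S\in\Pi}\operatorname{Var}_S(g)=\|g-\Pi g\|^2.$$
Refining a partition can only decrease $\operatorname{Var}_\Pi$.

**Relaxation time.** The relaxation time $\tau(\Pi)$ is the least $\tau$ such that $\operatorname{Var}_\Pi(g)\le\tau\,\mathcal E(g)$ for every $g$.

This one number controls three familiar properties.

**Observation 1.** *Let $\tau=\tau(\Pi)$, and let $(X_s)$ be the stationary walk.*

1. *If $Pz=(1-\lambda)z$, then $\|z-\Pi z\|^2\le\tau\lambda\|z\|^2$.*
2. *For every non-empty $A\subseteq V$ there is a union of clusters $A'$ with*
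$$\pi(A\triangle A')\le2\tau\,\mathcal E(1_A)=2\tau\,\pi(A)\Pr(X_1\notin A\mid X_0\in A).$$
3. *The walk watched only on its visits to a given cluster has spectral gap at least $1/\tau$.*

The first part is immediate. For the second, take the clusters in which $A$ has the majority and use $\min(a,b)\le2ab/(a+b)$. For the third, recall that the energy of a vector for the watched walk is the least energy of an extension to $V$.

### 2.3 Restrictions and Recursive Bisection

The *restriction* $T_S$ to a set $S\subseteq V$ keeps the entries inside $S$. It also adds weight on the diagonal entries $(x,\dots,x)$ so that each $x\in S$ keeps its volume. After normalization its volumes are $\pi/\pi(S)$, and we write $\mathcal E_S$ for its energy. For every partition,
$$\sum_{S\in\Pi}\pi(S)\,\mathcal E_S(g)\le\mathcal E(g).\tag{2}$$
If each $T_S$ is partitioned further, the newly cut weight is the $\pi(S)$-weighted average of the individual cut weights.

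For a graph, recursive bisection splits a cluster whenever its restriction has spectral gap below $\gamma$. By Cheeger's inequality, each split costs $O(\sqrt\gamma)$ per unit volume of the smaller side. The total cost is $O(\sqrt\gamma\log n)$, so (2) gives $\tau=O(\log^2n/\delta^2)$. This is the argument of [9]. To improve it, we must pay only $\sqrt{\gamma\log n}$ for $\log n$ halvings.

## 3. CO-CLUSTERING WITH COUPLED WALKS

We now build a single refinement pass. Fix an integer $t\ge m$ and a number $\nu\ge\max(n,3)$, and put
$$\epsilon=\frac1{8000},\qquad R=\lceil\epsilon^{-1}\log_2\nu\rceil,\qquad \Delta=\sqrt{\frac{m\log\nu}{t}},\qquad \mathcal Q(g)=t\,\mathcal E(g)+\epsilon\|g\|^2.$$
We call a procedure *fast* if it takes $N(t\log\nu)^{O(1)}$ arithmetic operations in expectation. An inequality between quadratic forms is meant for all vectors at once.

### 3.1 A Random Partition

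Run a walk from every index for the same random number of steps, less than $t$. Couple the endpoints so that similar distributions tend to give the same sample, and group together the indices that share a sample. The entropy of a walk grows by at most $\log n$ in total. At a typical time, walks from the indices of one entry therefore have similar distributions.

**Lemma 3.1.** *A fast procedure samples a partition $\Pi$ with $\mathbb E\operatorname{cut}(\Pi)\le6\Delta$ and $\mathbb E\operatorname{Var}_\Pi\le4t\,\mathcal E$.*

(The proof is in Appendix A.)

This is the right trade-off, but only in expectation. A single sample may absorb a small, well-separated set into a large cluster. Its relaxation time is then large.

### 3.2 Small Clusters and Smoothing

We draw $R$ samples and let each index use one in which its cluster is comparatively small. Its larger clusters in the other samples then define a smoothing operator.

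**Lemma 3.2.** *Let $\Pi_1,\dots,\Pi_R$ be independent samples from Lemma 3.1. A fast procedure builds from them a partition $\Pi^*$ with $\mathbb E\operatorname{cut}(\Pi^*)\le60\Delta$. With probability at least $1-\nu^{-20}$,*
$$\frac1R\sum_{i=1}^R\operatorname{Var}_{\Pi_i}\le24\,\mathcal Q,\tag{3}$$
*and there is a linear map $B$ such that, for all $g$ and $x$,*
$$\|g-Bg\|^2\le96\,\mathcal Q(g),\qquad (Bg)(x)^2\le\frac{\|g\|^2}{\pi(\Pi^*(x))}.\tag{4}$$

(The proof is in Appendix B.)

By (4), a slowly varying vector is close to one that cannot concentrate on a small part of a cluster of $\Pi^*$.

### 3.3 Sweep Cuts for Large Pieces

We next use ordinary sweep cuts, but only until volumes have dropped by a factor of $R$. Each index then takes part in $O(\log R)$ halvings, which we can afford.

**Lemma 3.3.** *A fast procedure finds a partition $\Pi$ with $\mathbb E\operatorname{cut}(\Pi)=O(\Delta)$ such that, with probability at least $1-\nu^{-10}$,*
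$$\sum_{A\in\Pi:\ \pi(A)>1/R}\operatorname{Var}_A\le484\,\mathcal Q.$$

(The proof is in Appendix C.)

### 3.4 Independent Choices for Small Pieces

We apply Lemma 3.3 inside each cluster of $\Pi^*$. The large pieces need no further work. Each small piece has little influence on any smoothed vector, so independent choices by the small pieces average out for all vectors simultaneously.

> **Algorithm 1: one pass with parameters $t,\nu$**
>
> 1. Draw $\Pi_1,\dots,\Pi_R$ and form $\Pi^*$ as in Lemma 3.2.
> 2. For each $S\in\Pi^*$, apply Lemma 3.3 to $T_S$. Call the resulting clusters *pieces*.
> 3. For each piece $A\subseteq S$ with $\pi(A)\le\pi(S)/R$, independently draw a uniform $i\in\{1,\dots,R\}$ and split $A$ according to $\Pi_i$.

**Proposition 3.4.** *Algorithm 1 is fast, and its output satisfies $\mathbb E\operatorname{cut}(\Pi)=O(\Delta)$. With probability at least $1-\nu^{-5}$,*
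$$\operatorname{Var}_\Pi\le4000\,t\,\mathcal E+\tfrac12\operatorname{Var}_V.\tag{5}$$

(The proof is in Appendix D.)

## 4. THE ALGORITHM

In this section we remove the last term of (5), bound the running time, and apply the result to higher-order chains.

### 4.1 Repeated Refinement

Each pass halves the variance left by the earlier passes, at the price of an energy term. The early passes can therefore use longer walks, which cut less weight. Below, $C$ is a sufficiently large absolute constant.

> **Algorithm 2: co-clustering with cut budget $\delta$**
>
> 1. Set $t=\lceil Cm\log n/\delta^2\rceil$ and $k=\lceil\log_2(4mnN/\delta)\rceil$.
> 2. Let $\Pi$ be the partition of $V$ into the connected components formed by the entries of weight at least $\delta/(2N)$.
> 3. For $j=k,k-1,\dots,1$, refine each $S\in\Pi$ by running Algorithm 1 on $T_S$ with parameters $j^5t$ and $4^jn$.
> 4. Return $\Pi$.

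**Theorem 4.1.** *Let $T$ be any non-negative $m$-mode tensor with $n\ge2$ indices and $N$ non-zeros, and let $0<\delta<1$. With probability at least $2/3$, Algorithm 2 returns a partition with*
$$\operatorname{cut}(\Pi)\le\delta,\qquad \tau(\Pi)=O\!\left(\frac{m\log n}{\delta^2}\right),$$
*where the implied constant is absolute. It takes $N(m\log(2N)/\delta)^{O(1)}$ arithmetic operations in expectation.*

(The proof is in Appendix D.)

For a graph and fixed $\delta$, Observation 1 now gives, for all $A\subseteq V$,
$$\sum_{S\in\Pi}\min\{\operatorname{vol}(S\cap A),\operatorname{vol}(S\setminus A)\}\le O(\log n)\,|\partial A|,\tag{6}$$
where $\operatorname{vol}$ is total degree and $|\partial A|$ is the weight of the edges leaving $A$. This order is also optimal. In the hypercube $\{0,1\}^d$, some direction has at least a $1-\delta$ fraction of its edges uncut. For the corresponding half-cube $A$, the left side is at least $(1-\delta)d\,|\partial A|$.

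### 4.2 Computational Complexity

The restrictions to the clusters of any partition have at most $N+n$ non-zeros in total, and $n\le mN$. There are $k=O(\log(mN/\delta))$ passes. In each, the walk length and $\log\nu$ are polynomial in $m\log(2N)/\delta$. Since Algorithm 1 is fast, this gives the running time in Theorem 4.1. No assumption on balanced cuts, eigengaps or the range of the weights is needed. We have not optimized the polynomial overhead.

### 4.3 Higher-order Chains and Overlapping Co-clusters

Let $T$ be symmetric. Its higher-order Markov chain moves from $(i_1,\dots,i_{m-1})$ to $(i_2,\dots,i_m)$ with probability proportional to $T_{i_1\cdots i_m}$. Its states are the non-zero columns of $T$, so there are at most $N$ of them. The normalized column sums form a stationary distribution, which we use for norms and averages. The chain is generally not reversible.

**Corollary 4.2.** *For symmetric $T$, with the time bound and success probability of Theorem 4.1, one can partition the non-zero columns so that a stationary step changes cluster with probability at most $\delta$, and every right eigenvector $z$, with eigenvalue $\lambda\in\mathbb C$, satisfies*
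$$\|z-\Pi z\|^2\le O\!\left(\frac{m^3\log N}{\delta^2}\right)(1-\operatorname{Re}\lambda)\,\|z\|^2.$$

(The proof is in Appendix D.)

The proof shows that all but a $\delta$ fraction of the weight lies in entries whose $m$ cyclic windows of length $m-1$ belong to one cluster. Grouping these entries by cluster gives sub-tensors with disjoint supports. An index may occur in several of them, so they are overlapping co-clusters.

Theorem 4.1 also applies to the biased conductance $\phi_p$ of [17], the larger of the two exit probabilities across a cut when the chain starts from $p$. Given any chain $\tilde P$, use the two-mode tensor $p(x)\tilde P(x,y)$. Then $\pi\ge p/2$ and $\mathcal E(1_A)\le\phi_p(A)/4$. Hence every set $A$ is within $p$-measure $\tau\phi_p(A)$ of a union of clusters.

## 5. SYNTHETIC LOWER BOUNDS

Two families of examples show that Theorem 4.1 cannot be improved and that bisection can fall short of it.

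### 5.1 A Lower Bound for All Partitions

**Theorem 5.1.** *For every $m\ge2$ and $0<\delta\le1/16$, and for infinitely many $n$, there is a symmetric $m$-mode tensor on $n$ indices for which every partition with $\operatorname{cut}(\Pi)\le\delta$ has $\tau(\Pi)\ge c\,m\log n/\delta^2$. Here $c>0$ is absolute.*

The example is a subdivided hypercube. Its dependence on $m$ comes from entries with repeated indices. (The proof is in Appendix E.)

### 5.2 A Lower Bound for Recursive Bisection

Consider the graph algorithm that repeatedly thresholds a second eigenvector of the walk on the current induced subgraph.

**Proposition 5.2.** *Fix $0<\delta\le1/4$. For infinitely many $n$ there is a weighted graph, and a rule for choosing among tied eigenvectors, with the following property. For any thresholds and any stopping rule, an output with $\operatorname{cut}(\Pi)\le\delta$ has*
$$\tau(\Pi)=\Omega\!\left(\frac{\log^2n}{\delta^2(\log\log n)^2}\right).$$

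(The proof is in Appendix E.)

## 6. RELATED WORK

The trade-off between cut weight and cluster connectivity was formalized by Kannan, Vempala and Vetta [9] and is now studied as expander decomposition. Nearly linear time algorithms include [1, 14, 15]. Bansal, Jambulapati and Saranurak [4] reach conductance $\delta/\log^{1+o(1)}n$ in polynomial time. Weak versions, in which a cluster may use outside edges, appear in [7, 15].

These results certify cuts or flows, and the recent ones depend linearly on $\delta$, which is better than our bound for cuts when $\delta$ is small. Passing from them to a spectral bound through Cheeger's inequality gives $\log^2n/\delta^2$ at best. We know of no earlier polynomial time algorithm that achieves (6).

Peng, Sun and Zanetti [13] show that the leading eigenvectors are nearly constant on clusters when the graph satisfies a gap assumption. Our result needs no such assumption, but it does not prescribe the number of clusters. In algebraic multigrid, $\tau(\Pi)$ is known as the weak approximation constant of an aggregation; see [12].

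The ingredients of Lemma 3.1 are known. The coupling is the correlated rounding of Kleinberg and Tardos [11], and Hutchcroft and Lopez [8] use coupled random walks to partition graphs. Entropy increments are used to compare walks from neighboring points in [5], and the truncation is from [15]. The saving from $\log n$ to $\sqrt{\log n}$ underlies spherical cubes [3, 10] and local clustering bounds [2]. Our contribution is the passage from a guarantee in expectation to a single partition, in Sections 3.2–4.1.

## 7. CONCLUSION

We showed that the worst-case relaxation time of a co-clustering with small cut weight $\delta$ has order $m\log n/\delta^2$. For fixed $m$ and $\delta$, it can be attained in nearly linear time. The same algorithm turns the higher-order chain of a symmetric tensor into overlapping co-clusters.

Two questions remain. We do not know whether the same bound holds when only uncut entries contribute to the energy, which would make each induced cluster an expander. Our constants are also large, so it remains to be seen whether a simplified Algorithm 1 is competitive on real data.

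## APPENDIX

## A. PROOF OF LEMMA 3.1

**Construction.** Draw $s$ uniformly from $\{0,\dots,t-1\}$ and put $\eta=1/(2t)$. For a center $c\in V$ and a level $\theta\in(0,1]$, let $q_0=1_{\{c\}}$. Obtain $q_{j+1}$ from $Pq_j$ by setting all values below $\eta\theta/t$ to zero. Since $P$ is stochastic, $0\le P^j(\cdot,c)-q_j\le j\eta\theta/t$. Hence the set $S_{c,\theta}=\{q_s\ge(1-\eta)\theta\}$ satisfies
$$\{x:P^s(x,c)\ge\theta\}\subseteq S_{c,\theta}\subseteq\{x:P^s(x,c)\ge(1-\eta)\theta\}.\tag{7}$$

For each $c$ independently, let sets $S_{c,\theta}$ with uniform $\theta$ arrive in a Poisson process of rate one. Each index joins the first set that contains it.

**Variance.** By (7), sets containing $x$ arrive at rate at least $\sum_cP^s(x,c)=1$. Those with center $c$ arrive at rate at most $2P^s(x,c)$. So $x$ joins a set with center $c$ with probability at most $2P^s(x,c)$. Comparing $g$ on each cluster with its value at the center gives
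$$\mathbb E[\operatorname{Var}_\Pi(g)\mid s]\le2\sum_{x,c}\pi(x)P^s(x,c)(g(x)-g(c))^2=4\langle g,(I-P^s)g\rangle\le4t\,\mathcal E(g).$$

**Cut weight.** Put $f_c=\sqrt{P^s(\cdot,c)}$ and $h_e^2=\sum_c\operatorname{osc}_e(f_c)^2$. An entry is cut only if the first set that meets it fails to contain it. Sets meeting $e$ arrive at rate at least one. By (7), sets that split $e$ arrive at rate at most $\sum_c\operatorname{osc}_e(f_c^2)+2\eta m$. Also,
$$\operatorname{osc}_e(f_c^2)\le\operatorname{osc}_e(f_c)\big(2f_c(e_1)+\operatorname{osc}_e(f_c)\big),\qquad \sum_cf_c(e_1)^2=1.$$
By Cauchy–Schwarz, given $s$, the entry is cut with probability at most
$$\min(1,\,2h_e+h_e^2)+m/t\le3h_e+m/t.\tag{8}$$

Let $H$ denote Shannon entropy, and put $H_s=\sum_x\pi(x)H(P^s(x,\cdot))$. For an entry $e$, write $p_a=P^s(e_a,\cdot)$ and $\bar p_e=\frac1m\sum_ap_a$. Each $P^{s+1}(x,\cdot)$ is the average of $\bar p_e$ over the entry chosen by the walk at $x$. By concavity, $H_{s+1}\ge\sum_ew(e)H(\bar p_e)$. Relative entropy satisfies $D(p\|q)\ge\sum_c(\sqrt{p(c)}-\sqrt{q(c)})^2$, so
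$$H_{s+1}-H_s\ge\sum_e\frac{w(e)}m\sum_aD(p_a\|\bar p_e)\ge\sum_e\frac{w(e)}m\sum_{a,c}\Big(f_c(e_a)-\sqrt{\bar p_e(c)}\Big)^2\ge\sum_c\mathcal E(f_c).$$
These increments sum to at most $\log n$. By (1), $\mathbb E\sum_ew(e)h_e^2\le2m\log n/t$. Summing (8) and applying Cauchy–Schwarz gives $\mathbb E\operatorname{cut}(\Pi)\le3\sqrt2\,\Delta+m/t\le6\Delta$.

**Time.** An index $x$ is in the support of $q_j$ only if $\theta\le tP^j(x,c)/\eta$. Summed over $c$, this happens at rate at most $t/\eta=2t^2$. Processing $x$ costs $O(m)$ for each entry that contains it. The expected work per unit of Poisson time is therefore $O(m^2Nt^3)$. We stop when all indices are covered, which takes expected Poisson time $O(\log\nu)$. Wald's identity bounds the expected total work by $O(m^2Nt^3\log\nu)$. ∎

## B. PROOF OF LEMMA 3.2

We use the matrix Chernoff bound [16, Theorem 1.1] in the following form. Let $X_i$ be independent positive semidefinite matrices of order at most $\nu$, with $\|X_i\|\le\rho$ and $\|\sum_i\mathbb EX_i\|\le a$. Then
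$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge6a\Big)\le\nu\,2^{-6a/\rho}.$$
Take $\mathcal Q$ as the inner product and note that $\|g\|^2/R\le\mathcal Q(g)/\log_2\nu$. This gives the following.

**Fact B.1.** *Let $Y_i$ be independent non-negative quadratic forms with $Y_i(g)\le\|g\|^2/R$ and $\sum_i\mathbb EY_i\le a\mathcal Q$. Then $\sum_iY_i\le6a\mathcal Q$ except with probability at most $\nu^{1-6a}$.*

Taking $Y_i=\operatorname{Var}_{\Pi_i}/R$ and $a=4$ proves (3).

**Construction.** Let $\rho_x(\ell)$ be the fraction of $i$ with $\pi(\Pi_i(x))\ge\ell$. Draw a sequence of independent pairs $(i,r)$, each uniform on $\{1,\dots,R\}\times[1/4,1/2]$. An index $x$ *accepts* $(i,r)$ if
$$\rho_x\big(\pi(\Pi_i(x))\big)\ge r.$$
It accepts with probability at least $1/2$, because the smaller half of its clusters always qualify. Label $x$ by the position in the sequence of the first pair that it accepts, together with the cluster $\Pi_i(x)$. The labels define $\Pi^*$. In expectation $O(\log\nu)$ pairs are needed, so the procedure is fast.

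**Cut weight.** Let $b$ be the fraction of the $\Pi_i$ that cut an entry $e$. Call a pair *bad* if $\Pi_i$ cuts $e$, or if the indices of $e$ disagree about accepting it.

If $\Pi_i$ does not cut $e$, all its indices evaluate $\rho$ at the same $\ell$. Their values $\rho_x(\ell)$ lie in an interval of length $b$. So a pair is bad with probability at most $b+4b$.

The entry is cut only if the first pair accepted by any of its indices is bad. This has probability at most $5b/(1/2)=10b$. Lemma 3.1 now gives $\mathbb E\operatorname{cut}(\Pi^*)\le60\Delta$.

**Smoothing.** Let $J(x)=\{i:\pi(\Pi_i(x))\ge\pi(\Pi^*(x))\}$. Since $\Pi^*(x)$ lies inside the cluster that $x$ accepted, $|J(x)|\ge R/4$. Define
$$(Bg)(x)=\frac1{|J(x)|}\sum_{i\in J(x)}(\Pi_ig)(x).$$
Cauchy–Schwarz gives $(\Pi_ig)(x)^2\le\|g\|^2/\pi(\Pi_i(x))$, and the second part of (4) follows. By convexity,
$$(g-Bg)(x)^2\le\frac4R\sum_{i=1}^R(g-\Pi_ig)(x)^2.$$
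Summing against $\pi$ and using (3) gives the first part. ∎

## C. PROOF OF LEMMA 3.3

Start from a partition $\Pi^*$ given by Lemma 3.2. Call a cluster *large* if its volume exceeds $1/R$. Let $W$ be the sum of $\operatorname{Var}_A$ over the current large clusters, and put $M=\sqrt{R/\epsilon}$. Repeat the following steps.

1. Find $g$ with $\mathcal Q(g)=1$ for which $W(g)$ is at least a quarter of its maximum.
2. Let $h$ be $g$ clipped to $[-M,M]$. On each large cluster let $u$ be $h$ minus a $\pi$-median of $h$ on that cluster. Set $u=0$ elsewhere.
3. For $\theta\in[0,4M^2]$, consider splitting each large cluster into $\{u>\sqrt\theta\}$, $\{u<-\sqrt\theta\}$ and the rest. Let $\omega(\theta)=\pi(u^2>\theta)$ be the volume moved, and let $\kappa(\theta)$ be the newly cut weight. If some $\theta$ satisfies
$$\omega(\theta)\ge\frac1{8M^2}+\frac{\kappa(\theta)}{14\sqrt{m/t}},\tag{9}$$
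make that split. Otherwise stop.

**Cut weight and number of iterations.** An index moves only out of a large cluster, and each move at least halves the volume of its cluster. So the values of $\omega$ over all iterations sum to at most $1+\log_2R$. By (9), there are at most $8M^2(1+\log_2R)$ splits. Their total cut weight is at most $14\sqrt{m/t}\,(1+\log_2R)$. This is $O(\Delta)$, because $\log R=O(\sqrt{\log\nu})$.

**Quality at termination.** Assume (4). We show that (9) has a solution whenever $W(g)\ge121$. This implies $W\le484\,\mathcal Q$ at termination.

Since $\|g\|^2\le1/\epsilon$, (4) gives $|Bg|\le M$ on the large clusters. Therefore $|g-h|\le|g-Bg|$ on those clusters, and
$$\|u\|\ge\sqrt{W(h)}\ge\sqrt{W(g)}-\|g-Bg\|\ge11-\sqrt{96}>1.$$
Clipping does not increase energy, so $\mathcal E(h)\le1/t$.

Let $e$ lie inside a large cluster, and let $r_e$ be the root mean square of $u$ on $e$. The set of $\theta$ for which $e$ is cut has length at most
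$$\operatorname{osc}_e(u|u|)\le2\max_a|u(e_a)|\,\operatorname{osc}_e(h)\le2\big(r_e+\operatorname{osc}_e(h)\big)\operatorname{osc}_e(h).$$
We have $\sum_ew(e)r_e^2\le\|u\|^2$. By Cauchy–Schwarz, (1) and $t\ge m$,
$$\int_0^{4M^2}\kappa(\theta)\,d\theta\le2\|u\|\sqrt{\frac{2m}t}+\frac{4m}t\le7\|u\|^2\sqrt{\frac mt}.$$
Since $|u|\le2M$, the integral of $\omega$ is $\|u\|^2$. Hence $\omega-\kappa/(14\sqrt{m/t})$ has integral at least $1/2$ over an interval of length $4M^2$. Some $\theta$ therefore satisfies (9).

**Time.** Step 3 is a sort followed by a sweep. For step 1, $\mathcal Q$ is the quadratic form of $K=(t+\epsilon)I-tP$. Truncate the binomial series of $K^{-1/2}$ in powers of $P$ after $O(t\log t)$ terms. This gives an operator $Z$ with $\frac12I\preceq ZKZ\preceq I$.

The power method from a Gaussian start maximizes $W(Zy)/\|y\|^2$ to within a factor of two in $O(\log\nu)$ iterations. Its failure probability can be made any fixed power of $1/\nu$. After scaling, $g=Zy$ is as required. A union bound over the iterations and the event in Lemma 3.2 finishes the proof. ∎

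## D. PROOFS OF THE UPPER BOUNDS

**Proof of Proposition 3.4.** The three steps of Algorithm 1 have expected cut weights at most $60\Delta$, $O(\Delta)$ and $6\Delta$. Each is fast.

Condition on the first two steps, and assume that the conclusions of Lemmas 3.2 and 3.3 hold in every application. Multiply the bound of Lemma 3.3 for $T_S$ by $\pi(S)$ and sum over $S$. By (2), the large pieces contribute at most $484\,\mathcal Q$ to $\operatorname{Var}_\Pi$.

For a small piece $A\subseteq S$ that draws $i$, put
$$U_A(g)=\sum_{D\in\Pi_i}\operatorname{Var}_{A\cap D}(g),\qquad U=\sum_AU_A.$$
The forms $U_A$ are independent. The pieces are disjoint, so $U(g)\le\|g\|^2$. Since refinement decreases variance, (3) gives $\mathbb EU\le24\,\mathcal Q$.

Set $Y_A(g)=U_A(Bg)$. The two parts of (4) give
$$Y_A(g)\le\sum_{x\in A}\pi(x)(Bg)(x)^2\le\frac{\pi(A)}{\pi(S)}\|g\|^2\le\frac{\|g\|^2}R,$$
$$\sum_A\mathbb EY_A(g)\le2\,\mathbb EU(g)+2\|g-Bg\|^2\le240\,\mathcal Q(g).$$
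By Fact B.1, except with probability $\nu^{-1439}$, we have $U(Bg)\le1440\,\mathcal Q(g)$ for all $g$. Then
$$U(g)\le2U(Bg)+2\|g-Bg\|^2\le3072\,\mathcal Q(g).$$

Altogether, $\operatorname{Var}_\Pi(g)\le4000\,\mathcal Q(g)=4000\,t\,\mathcal E(g)+\frac12\|g\|^2$. Subtracting the mean from $g$ gives (5). The total failure probability is at most $\nu^{-20}+\nu\cdot\nu^{-10}+\nu^{-1439}\le\nu^{-5}$. ∎

**Proof of Theorem 4.1.** Let $\Pi^{(k)}$ be the initial partition, and let $\Pi^{(j-1)}$ be the result of pass $j$. The initial partition cuts weight at most $\delta/2$.

Two indices in the same initial cluster are joined by a chain of fewer than $n$ distinct entries, each of weight at least $\delta/(2N)$. By Cauchy–Schwarz and (1), the squared difference of their values is at most $(4mnN/\delta)\mathcal E(g)$. Thus $\operatorname{Var}_{\Pi^{(k)}}\le2^k\mathcal E$.

Pass $j$ makes at most $n$ calls to Algorithm 1. All calls in all passes satisfy (5), except with probability at most $\sum_jn(4^jn)^{-5}<0.01$. In that case (2) gives
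$$\operatorname{Var}_{\Pi^{(j-1)}}\le4000\,j^5t\,\mathcal E+\tfrac12\operatorname{Var}_{\Pi^{(j)}}.$$
Unrolling this recursion,
$$\operatorname{Var}_{\Pi^{(0)}}\le\Big(1+4000\,t\sum_{j\ge1}j^52^{1-j}\Big)\mathcal E=O(t)\,\mathcal E.$$

The expected weight cut in pass $j$ is
$$O\!\left(\sqrt{\frac{m\log(4^jn)}{j^5t}}\right)=O\!\left(\frac{\delta}{j^2\sqrt C}\right).$$
For large $C$ these terms sum to at most $\delta/20$. By Markov's inequality, the passes cut at most $\delta/2$ with probability at least $0.9$. The running time was bounded in Section 4.2. ∎

**Proof of Corollary 4.2.** We may assume that there are at least two non-zero columns. Replace each entry $(i_1,\dots,i_m)$ by the tuple $(\xi_1,\dots,\xi_m)$ of its cyclic windows $\xi_a=(i_a,\dots,i_{a+m-2})$, with the same weight. Subscripts are taken modulo $m$. This is a tensor with $N$ non-zeros whose indices are the non-zero columns of $T$. Apply Theorem 4.1 to it.

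By symmetry, each pair $(\xi_a,\xi_{a+1})$ is distributed as a stationary step $(Z_0,Z_1)$ of the higher-order chain. So a step changes cluster with probability at most $\delta$.

The variance of $g$ on an entry is at most $\operatorname{osc}_e(g)^2/4$. Going around the cycle gives $2\operatorname{osc}_e(g)\le\sum_a|g(\xi_a)-g(\xi_{a+1})|$. By Cauchy–Schwarz,
$$\mathcal E(g)\le\frac{m^2}{16}\,\mathbb E\big(g(Z_0)-g(Z_1)\big)^2.$$
Apply this to the real and imaginary parts of $z$, and use $\mathbb E|z(Z_0)-z(Z_1)|^2=2(1-\operatorname{Re}\lambda)\|z\|^2$. ∎

## E. PROOFS OF THE LOWER BOUNDS

**Proof of Theorem 5.1.** Let $\ell=\lfloor1/(8\delta)\rfloor\ge2$, and take any $d$ with $2^d\ge1/\delta$. Subdivide each edge of the hypercube $\{0,1\}^d$ into a path of $\ell$ equal segments. The resulting graph has $2^d\le n\le8^d$ vertices.

For each segment $\{x,y\}$, give equal weight to all arrangements of $(x,\dots,x,y)$ and $(y,\dots,y,x)$. Then $\pi$ is proportional to degree, and $\operatorname{cut}(\Pi)$ is the fraction of segments that are cut. The $i$th coordinate $g_i:V\to[0,1]$ has energy
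$$\mathcal E(g_i)=\frac{m-1}{m^2}\cdot\frac1{d\ell^2}\le\frac1{md\ell^2}.$$

Suppose $\operatorname{cut}(\Pi)\le\delta$. At most a fraction $\delta\ell\le1/8$ of the paths contain a cut segment. So at least half of the two-dimensional faces have all four of their paths in one cluster. Choose $i$ so that this holds for at least half of the faces that use direction $i$.

Each such face contains two parallel paths, on which $g_i$ equals $0$ and $1$. Match their interior vertices. The matched pairs are disjoint, and their total volume is at least
$$\frac12\cdot\frac{d-1}d\cdot\frac{\ell-1}\ell\ge\frac18.$$
Each pair lies in one cluster and contributes at least a quarter of its volume to $\operatorname{Var}_\Pi(g_i)$. Hence $\tau(\Pi)\ge md\ell^2/32$. Since $\ell\ge1/(16\delta)$ and $d\ge\log n/\log8$, the theorem follows. ∎

**Proof of Proposition 5.2.** Let $A$ be the $\ell\times\ell$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $1$. Take the graph with weight matrix $A^{\otimes d}$, where $d=\lceil32\delta\ell\rceil$.

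A *box* is a product of intervals. The walk on the subgraph induced by a box is a Kronecker product of birth-and-death chains. Their eigenvalues are non-negative because $A$ is positive semidefinite. So the walk has a second eigenvector that comes from a single factor, and this is a monotone function of one coordinate. If we always choose such an eigenvector, every cluster is a box.

Suppose that a box has $j$ sides that are proper intervals. Then the weight inside it is at most $(1-1/(4\ell))^j$ times its volume. If $\operatorname{cut}(\Pi)\le\delta$, at least half of the volume lies in boxes where this ratio is at least $1-2\delta\ge e^{-4\delta}$. These boxes have $j\le16\delta\ell\le d/2$.

Let $g_i$ be the $i$th coordinate. On a box whose $i$th side is full, $g_i$ has conditional variance $\Omega(\ell^2)$. Therefore $\sum_i\operatorname{Var}_\Pi(g_i)=\Omega(d\ell^2)$, while $\mathcal E(g_i)\le1/4$ for each $i$. It follows that $\tau(\Pi)=\Omega(\ell^2)$. Finally, $n=\ell^d$ gives $\ell\sim\log n/(32\delta\log\log n)$ as $\ell\to\infty$. ∎
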